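\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}
\setkomafont{disposition}{\rmfamily\bfseries}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\pto}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large Sharp Error Expansions for Moment Estimator-Based Extreme Quantile
Estimation: \\ Application to Elliptical Distributions with an Arbitrary Extreme
Value Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract:}
Pere, Ilmonen, and Viitasaari showed that observation errors of size $z_n$,
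measured in units of the tail scale, change moment estimators based on $k$ tail
observations by $\Op(z_n)$. Such errors are thus negligible if
$k^{1/2}z_n\to0$. We replace this bound by an explicit expansion that holds for
every extreme value index $\gamma\in\R$. Only the systematic part of the error
acts linearly. A smooth centered part acts quadratically, even if it is
heteroscedastic and depends on parameters estimated from the same sample. For
independent centered errors, the exact condition for negligibility is
$k^{1/4}z_n\to0$. We use the expansion, together with a tail-based estimator of
location and scatter, to remove the restriction $\gamma>-1/2$ from extreme
quantile region estimation under elliptical distributions.

\smallskip
\noindent\textbf{AMS subject classification:} 62G32, 62H12

\section{Introduction}
\label{sec:intro}

The tail of a distribution in a maximum domain of attraction is described by a
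high threshold, a scale, and the extreme value index $\gamma\in\R$. The moment
method of~\cite{dekkers} estimates all three from the $k+1$ largest
observations, and extrapolation then gives estimators of extreme quantiles. The
theory for exact observations is presented in~\cite{dehaan}.

Often only approximations of the observations are available. The errors may come
from measurement or from a preliminary estimation step. Elliptical distributions
are an example of the latter: their tails are studied through Mahalanobis
distances, which are computed with an estimated location and scatter.

The closest earlier work is that of Pere, Ilmonen, and
Viitasaari~\cite{pere2025}. Their Theorem~1 states that uniform errors of size
$z_n$, in units of the tail scale, change the moment estimators by $\Op(z_n)$.
The classical limit laws therefore survive if $\sqrt{k}z_n\to0$. In the
elliptical model, this requirement leads to the restriction $\gamma>-1/2$.
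Bounds that are linear in the largest error also underlie
\cite{girard,heikkila,pere2023,pere2024,virta}. In~\cite{morozov}, the author
gave conditions under which noisy extreme and intermediate order statistics keep
their limit laws. These conditions are sharp when the dependence between the
variable and the noise is arbitrary. Errors that do not vanish were studied
in~\cite{qi}, from the point of view of identifiability, and in~\cite{yue}, by
likelihood methods. Away from the tails, it is known that small centered errors
bias distribution functions and quantiles in proportion to their variance,
see~\cite{chesher,jochmans}. We take this idea from those two articles.

Our main result, Theorem~\ref{thm:main}, treats errors that consist of an
arbitrary part of size $b_n$ and a smooth centered part of size $z_n$. It shows
that the estimators change by
\[
 \Op(b_n+z_n^2)+\op(k^{-1/2}),
\]
and it identifies both leading terms. Without the centered part, it gives
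\cite[Theorem~1]{pere2025} under weaker assumptions. For the centered part, and
under the usual bias condition, it relaxes $k^{1/2}z_n\to0$ to
$k^{1/4}z_n\to0$, which is sharp by Corollary~\ref{cor:indep}. The true
distribution need not have a density, and the errors may depend on estimated
parameters. This covers estimated Mahalanobis distances. We also construct
estimators of location and scatter whose effect is negligible for every
$\gamma\in\R$ and every $k$ that satisfies the bias condition.

Section~\ref{sec:prelim} fixes the notation and collects known facts.
Section~\ref{sec:main} contains the expansion and discusses its sharpness.
Elliptical distributions are treated in Section~\ref{sec:ell}. All proofs are in
the Appendices.

\section{Notations and Preliminaries}
\label{sec:prelim}

We mostly use the notation of~\cite{pere2025}. Let $\bm Y=(Y_1,\dots,Y_n)$ be an
i.i.d.\ sample of an almost surely positive variable with distribution function
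$F$. Its order statistics are $\bm Y_{1,n}\le\dots\le\bm Y_{n,n}$, and
$U(t)=F^{\leftarrow}(1-1/t)$. Limits are taken as $n\to\infty$, and $C$ denotes
a constant that may change from line to line. Expressions such as
$(x^\gamma-1)/\gamma$ are defined by continuity at $\gamma=0$. Our basic
assumption is the following.
\begin{enumerate}[start=1,label={(A\arabic*)}]
\item\label{A1} We have $k=k_n\to\infty$ and $k/n\to0$, and there are
$\gamma\in\R$ and a positive function $a$ such that
\begin{equation}\label{eq:erv}
 \frac{U(tx)-U(t)}{a(t)}\to\frac{x^\gamma-1}{\gamma},
 \qquad t\to\infty,\quad x>0.
\end{equation}
\end{enumerate}
For a positive sample $\bm Y$, let
$M_n^{(\ell)}=k^{-1}\sum_{j=0}^{k-1}(\ln\bm Y_{n-j,n}-\ln\bm Y_{n-k,n})^\ell$
and $\hat\gamma_-=1-\frac12\big(1-(M_n^{(1)})^2/M_n^{(2)}\big)^{-1}$. The moment
estimators of $\gamma$, $a(n/k)$, and $x_p=U(1/p)$ are
\begin{gather*}
 \hat\gamma_M(\bm Y)=M_n^{(1)}+\hat\gamma_-,\qquad
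 \hat\sigma_M(\bm Y)=\bm Y_{n-k,n}M_n^{(1)}(1-\hat\gamma_-),\\
 \hat x_p(\bm Y)=\bm Y_{n-k,n}
 +\hat\sigma_M(\bm Y)\frac{d_n^{\hat\gamma_M(\bm Y)}-1}{\hat\gamma_M(\bm Y)},
\end{gather*}
where $p=p_n$ and $d_n=k/(np)$. We write
$q_\gamma(t)=\int_1^ts^{\gamma-1}\ln s\,\mathrm ds$ and
\[
 T(\bm Y)=\left(\hat\gamma_M(\bm Y),\ \frac{\hat\sigma_M(\bm Y)}{a(n/k)},\
 \frac{\bm Y_{n-k,n}}{a(n/k)}\right).
\]
The error in an approximated sample $\hat{\bm Y}$ is called \emph{negligible} if
$\sqrt k\,(T(\hat{\bm Y})-T(\bm Y))\pto0$.

It is convenient to work on a standardized logarithmic scale. Put
$\gamma_+=\max\{\gamma,0\}$, $g=\min\{\gamma,0\}$, and
\begin{gather*}
 \alpha_n=\frac{a(n/k)}{U(n/k)},\qquad
 W_i=\frac1{\alpha_n}\ln\frac{Y_i}{U(n/k)},\\
 V_n(s)=\frac1{\alpha_n}\ln\frac{U(sn/k)}{U(n/k)},\qquad V(s)=\frac{s^g-1}{g}.
\end{gather*}
Other samples $\tilde{\bm Y}$ and $\hat{\bm Y}$ are transformed into
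$\tilde{\bm W}$ and $\hat{\bm W}$ by the same formula. Let $\nu$ be the measure
on $\R$ with $\bar\nu(x)=\nu((x,\infty))=(1+gx)_+^{-1/g}$.

\begin{lemma}[{\cite[Lemma 1.2.9, Lemma 3.5.1 and its proof, Theorem B.2.18]{dehaan}}]
\label{lem:known}
Under~\ref{A1}, $\alpha_n\to\gamma_+$ and $V_n\to V$ locally uniformly on
$(0,\infty)$. For large $n$, we have $V_n(s)\le Cs^{1/4}$ for all $s\ge1$.
Moreover,
\[
 \left(\bm W_{n-k,n},\frac{M_n^{(1)}}{\alpha_n},\frac{M_n^{(2)}}{\alpha_n^2}\right)
 \pto\left(0,\frac1{1-g},\frac2{(1-g)(1-2g)}\right).
\]
\end{lemma}

For centered errors we need a local bias condition.
\begin{enumerate}[start=2,label={(A\arabic*)}]
\item\label{A2} For every sequence $\delta_n\to0$, we have
$\sqrt k\,\sup_{|s-1|\le\delta_n}|V_n(s)-V(s)|\to0$.
\end{enumerate}
This follows from the usual conditions for asymptotic normality. Indeed, suppose
that the difference of the two sides of~\eqref{eq:erv}, divided by a function
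$A(t)\to0$ of constant sign, converges to
$\Psi_{\gamma,\rho}(x)=\int_1^xs^{\gamma-1}\int_1^su^{\rho-1}\,\mathrm du\,\mathrm ds$,
where $\rho<0$ and $\rho\ne\gamma$. Then $(V_n-V)/Q(n/k)\to\Psi_{g,\rho'}$
locally uniformly, with $Q$ and $\rho'$ as in \cite[Lemma B.3.16]{dehaan}. We
say that the \emph{standard conditions} hold if, in addition, \ref{A1} holds and
$\sqrt kQ(n/k)$ has a finite limit. They imply~\ref{A2}, because
$\Psi_{g,\rho'}$ is continuous and vanishes at $1$.

Under the standard conditions, $t^{-\gamma}a(t)$ has a limit in $(0,\infty)$,
see \cite[Lemma~3]{neves}. Furthermore,
\begin{equation}\label{eq:clt}
 \sqrt k\left(T(\bm Y)-(\gamma,1,\alpha_n^{-1})\right)
 \quad\text{and}\quad
 \sqrt k\,\frac{\hat x_p(\bm Y)-x_p}{a(n/k)q_\gamma(d_n)}
\end{equation}
are asymptotically normal, the latter provided that $np=o(k)$ and
$\ln d_n=o(\sqrt k)$. See \cite[Corollary 4.2.2 and Theorem 4.3.1]{dehaan}.

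\section{Main Results}
\label{sec:main}

We let the error act in two stages,
$\bm Y\mapsto\tilde{\bm Y}\mapsto\hat{\bm Y}$. The first stage is centered and
the second is arbitrary.

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ random elements that are independent of
$\bm Y$. Let $\hat\theta_n$ be a random element of a metric space
$(\Theta_n,\varrho)$. It may depend on $\bm Y$ and on the $\xi_i$ in any way.
For a measurable function $e_n$ and a sequence $h_n>0$, set
\begin{equation}\label{eq:model}
 \tilde Y_i=Y_i\exp\big(h_ne_n(W_i,\xi_i,\hat\theta_n)\big),\qquad
 z_n=\frac{h_n}{\alpha_n}=\frac{h_nU(n/k)}{a(n/k)}.
\end{equation}
Thus $h_n$ is the relative size of the error, $z_n$ is defined as
in~\cite{pere2025}, and $\tilde W_i=W_i+z_ne_n(W_i,\xi_i,\hat\theta_n)$. In the
next assumption, the law of $\xi$ and the function $H$ may depend on $n$.
\begin{enumerate}[start=3,label={(A\arabic*)}]
\item\label{A3} For all $w$ and $\theta$, we have $\E e_n(w,\xi,\theta)=0$.
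There are functions $\dot e_n$ and $H\ge1$ such that, for all arguments,
\begin{align*}
 |e_n(w,\xi,\theta)|&\le H(\xi),\\
 |e_n(w,\xi,\theta)-e_n(w',\xi,\theta')|
 &\le H(\xi)\big(|w-w'|+\varrho(\theta,\theta')\big),\\
 |e_n(w,\xi,\theta)-e_n(0,\xi,\theta)-w\dot e_n(\xi,\theta)|
 &\le H(\xi)w^2\quad\text{if }|w|\le1.
\end{align*}
The variables $H(\xi)^2$ are uniformly integrable, and
$z_n\max_{i\le n}H(\xi_i)\pto0$.
\item\label{A4} Let $N_n(\epsilon)$ be the least number of balls of radius
$\epsilon$ that cover $\Theta_n$, and let
$\mathcal E_n=\int_0^1\sqrt{\ln N_n(\epsilon^2)}\,\mathrm d\epsilon$. Then
$\mathcal E_n^2(z_n+k^{-1/2})\to0$.
\end{enumerate}
Since~\ref{A3} implies $z_n\to0$, Assumption~\ref{A4} holds for every fixed
bounded subset of a Euclidean space. It also holds for function classes with
$\ln N_n(\epsilon)\le C\epsilon^{-\beta}$ for some $\beta<1$.

For the second stage, let $\hat{\bm Y}$ be any positive sample, and put
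$r_j=\alpha_n^{-1}\ln(\hat{\bm Y}_{n-j,n}/\tilde{\bm Y}_{n-j,n})$. We assume
only that, for some $b_n\to0$,
\begin{equation}\label{eq:b}
 |r_k|+\Big(\frac1k\sum_{j=0}^{k-1}r_j^2\Big)^{1/2}=\Op(b_n).
\end{equation}

Let $w_j=\bm W_{n-j,n}-\bm W_{n-k,n}$. Let
$v_n(w,\theta)=\E e_n(w,\xi,\theta)^2$, and note that its derivative at $w=0$ is
$v_n'(0,\theta)=2\E[e_n(0,\xi,\theta)\dot e_n(\xi,\theta)]$. The two stages
enter the expansion through the vectors
\begin{align*}
 \mathcal L_n&=\Big(r_k,\ \frac1k\sum_{j=0}^{k-1}r_j,\
 \frac2k\sum_{j=0}^{k-1}w_jr_j\Big),\\
 \mathcal C_n(\theta)&=\Big(\frac{(1+g)v_n(0,\theta)-v_n'(0,\theta)}2,\
 \frac{v_n(0,\theta)}2,\ \int_0^\infty v_n(w,\theta)\,\nu(\mathrm dw)\Big).
\end{align*}
For $D=(D_0,D_1,D_2)\in\R^3$, define the invertible linear map $J$ by
\begin{align*}
 G(D)&=(1-g)(1-2g)\Big(D_0-2(1-g)D_1+\tfrac12(1-g)(1-2g)D_2\Big),\\
 J(D)&=\Big(G(D)+\gamma_+(D_1-D_0),\
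 \gamma_+D_0+(1-g)(D_1-D_0)-\frac{G(D)}{1-g},\ D_0\Big).
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that~\ref{A1} and~\eqref{eq:b} hold, and write
$\Delta=(\Delta_1,\Delta_2,\Delta_3)=T(\hat{\bm Y})-T(\bm Y)$.
\begin{enumerate}[(i)]
\item If $\tilde{\bm Y}=\bm Y$, then
$\Delta=J(\mathcal L_n)+\op(b_n)=\Op(b_n)$.
\item If $\tilde{\bm Y}$ is given by~\eqref{eq:model} and \ref{A2}--\ref{A4}
hold, then
\begin{equation}\label{eq:main}
 \Delta=J(\mathcal L_n)+z_n^2J\big(\mathcal C_n(\hat\theta_n)\big)
 +\op\big(b_n+z_n^2+k^{-1/2}\big).
\end{equation}
In particular, $\Delta=\Op(b_n+z_n^2)+\op(k^{-1/2})$.
\item In either case, let $np=o(k)$. If $\gamma\ge0$, suppose also that
$(|\hat\gamma_M(\bm Y)-\gamma|+|\Delta_1|)\ln d_n\pto0$. Then
\begin{equation}\label{eq:quant}
 \frac{\hat x_p(\hat{\bm Y})-\hat x_p(\bm Y)}{a(n/k)q_\gamma(d_n)}
 =\Delta_1-g\Delta_2+g^2\Delta_3+\op(\|\Delta\|).
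\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (iii) contain \cite[Theorem~1]{pere2025}. That theorem assumes
$\max_{j\le k}|\hat{\bm Y}_{n-j,n}/\bm Y_{n-j,n}-1|=\Op(\alpha_nb_n)$, which
implies the mean square condition~\eqref{eq:b}. For quantiles it also assumes
$\sqrt k\,b_n=O(1)$, $\sqrt k(\hat\gamma_M(\bm Y)-\gamma)=\Op(1)$, and
$\ln(np)=o(\sqrt k)$. These three conditions imply the additional condition in
(iii), and for $\gamma<0$ none of them is needed.

The gain in rate comes from (ii). Under the standard conditions, the limit laws
of~\eqref{eq:clt} remain valid for $\hat{\bm Y}$ as soon as
$\sqrt k(b_n+z_n^2)\to0$. The bound of~\cite{pere2025} requires at least
$\sqrt k(b_n+z_n)\to0$. If $e_n$ is not centered, then (ii) applies to
$e_n-\E e_n$ with $b_n=z_n\sup_{w,\theta}|\E e_n(w,\xi,\theta)|$.
\end{remark}

For independent errors, the constants are explicit polynomials and the condition
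on $z_n$ is necessary.

\begin{corollary}\label{cor:indep}
Suppose that~\ref{A1} and~\ref{A2} hold. Let $\hat Y_i=Y_i\exp(h_n\xi_i)$, where
the $\xi_i$ are i.i.d.\ and independent of $\bm Y$, and have a fixed law with
mean $0$ and variance $1$. Suppose that $z_n\max_{i\le n}(1+|\xi_i|)\pto0$. Then
$\Delta=z_n^2\beta_\gamma+\op(z_n^2+k^{-1/2})$, where
\[
 \beta_\gamma=\Big(g^2(1-g)(1-2g),\ \frac{|\gamma|-g^2}2+2g^3,\
 \frac{1+g}2\Big)\ne0.
\]
Hence the error is negligible if and only if $k^{1/4}z_n\to0$. Under the
conditions of Theorem~\ref{thm:main}(iii), the left-hand side
of~\eqref{eq:quant} equals $2g^2(1-g)z_n^2+\op(z_n^2+k^{-1/2})$.
\end{corollary}

For normal errors, the condition on the maximum reads $z_n\sqrt{\ln n}\to0$. If
$\gamma<0$, the index and the extreme quantile are both biased upwards. If
$\gamma\ge0$, their quadratic terms vanish.

\begin{remark}\label{rem:sharp}
The following examples show the limits of possible improvements.
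\begin{enumerate}[(a)]
\item Arbitrary errors do act linearly. If the $k$ largest observations are
multiplied by $\exp(\alpha_nb_n)$, then
$\mathcal L_n/b_n\pto(0,1,2/(1-g))$. Thus $\Delta$ is of exact order $b_n$.
\item Centering without smoothness is not enough. Round each $W_i$ at random to
one of its two neighbors in $z_n(\mathbb Z+1/2)$, so that the conditional mean
is preserved. Then $|\hat{\bm W}_{n-k,n}|\ge z_n/2$, whereas
$\bm W_{n-k,n}=\Op(k^{-1/2})$ under~\ref{A2}. If $z_n\to0$ and
$\sqrt kz_n\to\infty$, then $\Delta_3$ is of exact order $z_n$.
\item If the error law is unknown, no other estimator avoids the order $z_n^2$
uniformly in $F$. Suppose that $\ln U$ is an affine function of $V$ for large
arguments, so that we may take $V_n=V$ in the tail. Let $\xi$ be a symmetric
random sign and $e_n(w,\xi)=\xi\,(1+g\max\{w,-1\})_+$. For $z_n\to0$, large $n$,
and $x\ge-1/2$,
\[
 \frac nk\PP(\tilde W_1>x)=\bar\nu(x)\,\E(1+gz_n\xi)^{1/g}
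 =\bar\nu(x)\Big(1+\frac{1-g}2z_n^2+o(z_n^2)\Big).
\]
So $\tilde{\bm Y}$ is also an error-free sample from a law whose tail has the
same exact form. The $(1-k/n)$-quantile of that law exceeds $U(n/k)$ by
$\frac12(1-g+o(1))z_n^2a(n/k)$. A related confounding of the tail scale, for
errors that do not vanish, appears in~\cite{qi}.
\end{enumerate}
\end{remark}

\section{Extreme Quantile Region Estimation for Elliptical Distributions}
\label{sec:ell}

In Section~\ref{sec:plug} we determine the effect of general estimators of
location and scatter. In Section~\ref{sec:construct} we construct estimators
whose effect is always negligible, and use them to estimate extreme quantile
regions.

\subsection{Elliptical Distribution and the Effect of Estimated Location and Scatter}
\label{sec:plug}

Let $d\ge2$ and $X=\mu+R\,\Sigma^{1/2}S$. Here $\mu\in\R^d$, the generating
variate $R$ is almost surely positive, and $S$ is uniform on the unit sphere and
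independent of $R$. The matrix $\Sigma$ belongs to the set $\mathcal S$ of
symmetric positive definite matrices with determinant one. From now on, $U$,
$a$, and Assumptions~\ref{A1} and~\ref{A2} refer to the law of $R$.

Let $\bm X=(X_1,\dots,X_n)$ be an i.i.d.\ sample of $X$, and let
$\|x\|_\Sigma=(x^\intercal\Sigma^{-1}x)^{1/2}$. For estimators $\hat\mu$ and
$\hat\Sigma\in\mathcal S$, put $R_i=\|X_i-\mu\|_\Sigma$ and
$\hat R_i=\|X_i-\hat\mu\|_{\hat\Sigma}$. We measure the accuracy of the
estimators by
\begin{equation}\label{eq:rate}
 \frac{\|\hat\mu-\mu\|}{U(n/k)}+\|\hat\Sigma-\Sigma\|=\Op(h_n),\qquad
 z_n=\frac{h_n}{\alpha_n}.
\end{equation}
Since $\det\hat\Sigma=\det\Sigma$, the first-order error in $\ln\hat R_i$
averages to zero over the directions. This is why Theorem~\ref{thm:main}(ii)
applies.

\begin{theorem}\label{thm:plug}
Suppose that~\ref{A1}, \ref{A2}, and~\eqref{eq:rate} hold with $z_n\to0$. Then
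\[
 T(\hat{\bm R})-T(\bm R)=\Op(z_n^2)+\op(k^{-1/2}).
\]
If $\gamma\le0$, then
$T(\hat{\bm R})-T(\bm R)=\hat v_n\beta_\gamma+\op(z_n^2+k^{-1/2})$, where
\[
 \hat v_n=\frac1{\alpha_n^2}\left(\frac{\|\hat\mu-\mu\|_\Sigma^2}{d\,U(n/k)^2}
 +\frac{\tr\big((\Sigma^{-1}\hat\Sigma-I)^2\big)}{2d(d+2)}\right).
\]
\end{theorem}

\begin{remark}\label{rem:rootn}
Assume the standard conditions, and let
$\sqrt n(\hat\mu-\mu,\hat\Sigma-\Sigma)$ have a limit law without an atom at
zero. Take $h_n=n^{-1/2}$. If $\gamma\ge-1/2$, then $z_n=O(k^{-1/2})$ and the
error is negligible. If $\gamma<-1/2$, then $z_n$ is of order
$n^{-1/2}(n/k)^{|\gamma|}$, and $\hat v_n$ is of exact order $z_n^2$. Among
sequences $k$ with $z_n\to0$, the error is therefore negligible if and only if
\[
 k\big/n^{(4|\gamma|-2)/(4|\gamma|-1)}\to\infty.
\]
In contrast, the condition $\sqrt kz_n\to0$ of~\cite{pere2025} fails for every
$k$ when $\gamma\le-1/2$.
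\end{remark}

This lower bound on $k$ can conflict with the bias condition. For the uniform
distribution on an ellipsoid, $\gamma=-1$ and~\ref{A2} holds for
$k=O(n^{2/3})$. If also $k/\sqrt n\to\infty$, then Theorem~\ref{thm:plug} shows
that the sample mean and the normalized sample covariance matrix cause an error
that is not negligible. Better estimators of location and scatter are therefore
needed.

\subsection{Construction of the Estimator and Consistency}
\label{sec:construct}

We define the \emph{tail estimator} $(\hat\mu,\hat\Sigma)$ as a measurable
minimizer, over $(\mu',\Sigma')\in\R^d\times\mathcal S$, of
\[
 \text{the product of the $k$ largest among }
 \|X_1-\mu'\|_{\Sigma'},\dots,\|X_n-\mu'\|_{\Sigma'}.
\]
It requires no moment assumptions and no knowledge of $\gamma$. The set of
minimizers is affine equivariant, with scatter matrices renormalized to
determinant one. The criterion is a logarithmic variant of the conditional
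minimum volume ellipsoid of~\cite{gotoh}, and it is related to the minimum
volume ellipsoid of~\cite{rousseeuw}. For quantile processes built from minimum
volume sets at non-extreme levels, see~\cite{einmahl}.

\begin{theorem}\label{thm:tail}
Let $\gamma\in\R$ and suppose that~\ref{A1} and~\ref{A2} hold. Then the tail
estimator exists with probability tending to one, and it
satisfies~\eqref{eq:rate} with $z_n=k^{-1/2}$. Consequently,
\[
 \sqrt k\,\big(T(\hat{\bm R})-T(\bm R)\big)\pto0.
\]
\end{theorem}

The rate $z_n=k^{-1/2}$ is too slow for the linear bound to give negligibility.
The last claim rests on the quadratic bound.

Consider now the quantile region and its estimator,
\[
 Q_p=\{x:\|x-\mu\|_\Sigma\ge x_p\},\qquad
 \hat Q_p=\{x:\|x-\hat\mu\|_{\hat\Sigma}\ge\hat x_p(\hat{\bm R})\}.
\]
These are the regions studied in \cite[Section~4]{pere2025}. Below, $X$ is
independent of $\bm X$.

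\begin{theorem}\label{thm:region}
Let $\gamma\in\R$ and assume the standard conditions. Let
$(\hat\mu,\hat\Sigma)$ be the tail estimator, or any other estimator that
satisfies~\eqref{eq:rate} with $z_n=k^{-1/2}$. Suppose that $np=o(k)$ and
$q_\gamma(d_n)/(d_n^\gamma\sqrt k)\to0$. Then $\hat x_p(\hat{\bm R})$ and
$\hat x_p(\bm R)$, normalized as in~\eqref{eq:clt}, have the same normal limit,
and
\[
 \frac{\PP(X\in\hat Q_p\triangle Q_p\mid\bm X)}{p}\pto0.
\]
\end{theorem}

\begin{remark}
Theorem~2 of~\cite{pere2025} uses $\sqrt n$-consistent estimators. It assumes,
in addition, that $\gamma>-1/2$, $np=O(1)$, and
$\sqrt{k/n}\,(d_n^\gamma-1)/\gamma=O(1)$. With the tail estimator, all three
assumptions are removed. With $\sqrt n$-consistent estimators, the last two are
removed and $\gamma=-1/2$ is allowed, see Remark~\ref{rem:rootn}. The
normalization $\det\hat\Sigma=1$ is no restriction, since rescaling $\hat\Sigma$
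does not change $\hat Q_p$. The remaining conditions on $p$ are the usual ones
for exact observations. For $\gamma\le-1/2$, they imply $np\to\infty$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{chesher} A.~Chesher. The effect of measurement error.
\emph{Biometrika}, 78(3):451--462, 1991.
\bibitem{dehaan} L.~de Haan and A.~Ferreira. \emph{Extreme Value Theory: An
Introduction}. Springer, New York, 2006.
\bibitem{dekkers} A.~L.~M. Dekkers, J.~H.~J. Einmahl, and L.~de Haan. A moment
estimator for the index of an extreme-value distribution. \emph{Ann. Statist.},
17(4):1833--1855, 1989.
\bibitem{einmahl} J.~H.~J. Einmahl and D.~M. Mason. Generalized quantile
processes. \emph{Ann. Statist.}, 20(2):1062--1078, 1992.
\bibitem{girard} S.~Girard, G.~Stupfler, and A.~Usseglio-Carleve. Extreme
conditional expectile estimation in heavy-tailed heteroscedastic regression
models. \emph{Ann. Statist.}, 49(6):3358--3382, 2021.
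\bibitem{gotoh} J.~Gotoh and A.~Takeda. Conditional minimum volume ellipsoid
with application to multiclass discrimination. \emph{Comput. Optim. Appl.},
41:27--51, 2008.
\bibitem{heikkila} M.~Heikkil\"a, Y.~Dominicy, and P.~Ilmonen. On multivariate
separating Hill estimator under estimated location and scatter.
\emph{Statistics}, 53(2):301--320, 2019.
\bibitem{jochmans} K.~Jochmans and M.~Weidner. Inference on a distribution from
noisy draws. arXiv:1803.04991.
\bibitem{morozov} V.~Morozov. Inference on extreme quantiles of unobserved
individual heterogeneity. arXiv:2210.08524.
\bibitem{neves} C.~Neves. From extended regular variation to regular variation
with application in extreme value statistics. \emph{J. Math. Anal. Appl.},
355(1):216--230, 2009.
\bibitem{pere2023} J.~Pere, B.~Avelin, V.~Garino, P.~Ilmonen, and
L.~Viitasaari. On the impact of approximation errors on extreme quantile
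estimation with applications to functional data analysis. arXiv:2307.03581.
\bibitem{pere2024} J.~Pere, P.~Ilmonen, and L.~Viitasaari. On extreme quantile
region estimation under heavy-tailed elliptical distributions.
\emph{J. Multivariate Anal.}, 202:105314, 2024.
\bibitem{pere2025} J.~Pere, P.~Ilmonen, and L.~Viitasaari. Moment
estimator-based extreme quantile estimation with erroneous observations:
Application to elliptical extreme quantile region estimation. arXiv:2502.08510,
2025.
\bibitem{qi} J.~Qi. Shape without scale: an identifiability dichotomy for a
bounded tail observed through a non-additive measurement kernel.
arXiv:2609.27384, 2026.
\bibitem{rousseeuw} P.~J. Rousseeuw. Multivariate estimation with high breakdown
point. In \emph{Mathematical Statistics and Applications, Vol.~B}, pages
283--297. Reidel, Dordrecht, 1985.
\bibitem{vdvw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and
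Empirical Processes}. Springer, New York, 1996.
\bibitem{virta} J.~Virta, N.~Lietz\'en, L.~Viitasaari, and P.~Ilmonen. Latent
model extreme value index estimation. \emph{J. Multivariate Anal.}, 202:105300,
2024.
\bibitem{yue} W.~Yue, I.~Martinez Hernandez, J.~A. Tawn, R.~Towe, and Z.~Varty.
Extreme value inference with measurement error: Application to earthquake
magnitudes. arXiv:2611.27897, 2026.
\end{thebibliography}

\begin{appendices}

\section{Proofs of Section \ref{sec:main}}

After enlarging the probability space, we may write $Y_i=U(Z_in/k)$, where the
variables $k/(nZ_i)$ are i.i.d., uniform on $(0,1)$, and independent of the
$\xi_i$. Then $W_i=V_n(Z_i)$, and $(n/k)\PP(Z_i>s)=1/s$ for $s\ge k/n$.

For a sample $\bm W$, let $m(\bm W)=(m_0,m_1,m_2)$, where $m_0=\bm W_{n-k,n}$
and $m_\ell=k^{-1}\sum_{j=0}^{k-1}(\bm W_{n-j,n}-m_0)^\ell$ for $\ell=1,2$. Put
\[
 \mathcal K(D)=\big(D_0,\ D_1-D_0,\ D_2-2D_0/(1-g)\big).
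\]
We need two lemmas. The first reduces the problem to the vector $m$, and the
second is a standard maximal inequality.

\begin{lemma}\label{lem:delta}
Assume~\ref{A1}. Let $\eta_n\to0$, and let $D=\Op(\eta_n)$ be a random vector.
If $m(\hat{\bm W})-m(\bm W)=\mathcal K(D)+\op(\eta_n)$, then
$T(\hat{\bm Y})-T(\bm Y)=J(D)+\op(\eta_n)$.
\end{lemma}

\begin{proof}
Let $\phi(m)=\frac12-\frac12m_1^2/(m_2-m_1^2)$. For both samples,
\[
 T-(0,0,\alpha_n^{-1})=\Big(\alpha_nm_1+\phi(m),\
 e^{\alpha_nm_0}m_1(1-\phi(m)),\ \int_0^{m_0}e^{\alpha_ns}\,\mathrm ds\Big).
\]
The right-hand side is continuously differentiable in $(\alpha_n,m)$ near the
limit given in Lemma~\ref{lem:known}. At that limit,
\[
 \phi=g,\qquad
 \frac{\partial\phi}{\partial m_1}=-2(1-g)^2(1-2g),\qquad
 \frac{\partial\phi}{\partial m_2}=\tfrac12(1-g)^2(1-2g)^2.
\]
Hence the derivatives of $\phi$ and $T$ in the direction $\mathcal K(D)$ are
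$G(D)$ and $J(D)$. The claim follows from the mean value theorem.
\end{proof}

\begin{lemma}[{\cite[Theorem 2.14.2]{vdvw}}, rescaled]\label{lem:max}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d., and put
$\|f\|_n^2=(n/k)\E f(\zeta_1)^2$. Let $\mathcal F$ be a class of measurable
functions with an envelope $\bar f$ such that $\|\bar f\|_n\le\sigma$. Suppose
that, for each $\epsilon\in(0,1]$, the class is covered by $N_\epsilon$ brackets
$[f_-,f_+]$ with $\|f_+-f_-\|_n\le\epsilon\sigma$. Then, for a universal
constant $C$,
\[
 \E^*\sup_{f\in\mathcal F}
 \Big|\frac1k\sum_{i=1}^n\big(f(\zeta_i)-\E f(\zeta_i)\big)\Big|
 \le\frac{C\sigma}{\sqrt k}\int_0^1\sqrt{1+\ln N_\epsilon}\,\mathrm d\epsilon.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} We have $\hat{\bm W}_{n-j,n}=\bm W_{n-j,n}+r_j$. Thus, with
sums over $0\le j<k$,
\[
 m(\hat{\bm W})-m(\bm W)=\Big(r_k,\ \frac1k\sum r_j-r_k,\
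 \frac2k\sum w_jr_j-2m_1r_k+\frac1k\sum(r_j-r_k)^2\Big).
\]
By~\eqref{eq:b}, Lemma~\ref{lem:known}, and the Cauchy--Schwarz inequality,
$\mathcal L_n=\Op(b_n)$ and the right-hand side is
$\mathcal K(\mathcal L_n)+\op(b_n)$. Now apply Lemma~\ref{lem:delta}.

\medskip
\emph{Part (ii).} Put $\varepsilon_n=z_n^2+k^{-1/2}$ and $t_n=z_n+k^{-1/2}$. We
repeatedly use that, if every observation moves by at most $\kappa$, then so
does every order statistic. By~\ref{A3}, $\max_i|\tilde W_i-W_i|\pto0$. Hence
the excesses of $\tilde{\bm W}$ equal $w_j+\op(1)$, uniformly in $j$, and the
computation in Part~(i) gives
$m(\hat{\bm W})-m(\tilde{\bm W})=\mathcal K(\mathcal L_n)+\op(b_n)$. The vectors
$\mathcal C_n(\theta)$ are uniformly bounded. By Lemma~\ref{lem:delta}, it
remains to prove
\begin{equation}\label{eq:goal}
 m(\tilde{\bm W})-m(\bm W)
 =z_n^2\mathcal K\big(\mathcal C_n(\hat\theta_n)\big)+\op(\varepsilon_n).
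\end{equation}

\emph{Step 1: two reductions.} For fixed $\delta>0$, the quantities
\[
 t_n/\delta,\qquad \PP\big(z_n\max_{i\le n}H(\xi_i)>\delta\big),\qquad
 \delta^{-1}\E\big[H^2\ind\{z_nH>\delta\}\big]
\]
tend to zero. They still do so for $\delta=\delta_n$, if $\delta_n\to0$ slowly
enough. Multiply $e_n$, $\dot e_n$, and $H$ by $\ind\{z_nH\le\delta_n\}$. With
probability tending to one, this does not change $\tilde{\bm W}$. It changes
$\mathcal C_n(\theta)$ by $o(1)$, uniformly in $\theta$, and it preserves the
three inequalities in~\ref{A3}. It changes $\E e_n$ by at most
$(z_n/\delta_n)\E[H^2\ind\{z_nH>\delta_n\}]$. So, in place of exact centering,
we may assume
\begin{equation}\label{eq:trunc}
 z_nH\le\delta_n,\qquad
 \sup_{w,\theta}|\E e_n(w,\xi,\theta)|=o(z_n),\qquad
 z_n^3\E H^3\le\delta_nz_n^2\E H^2=o(z_n^2).
\end{equation}

Next, put $W_i^\circ=V(Z_i)$ if $|V(Z_i)|\le4\delta_n$, and $W_i^\circ=W_i$
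otherwise. By~\ref{A2}, $|W_i^\circ-W_i|\le\kappa_n$ for a deterministic
$\kappa_n=o(k^{-1/2})$. Replace $W_i$ by $W_i^\circ$ in both $\bm W$ and
$\tilde{\bm W}$, and keep $\hat\theta_n$ unchanged. Every observation moves by
at most $2\kappa_n$. Hence $m_0$, $m_1$, and $\sqrt{m_2}$ move by at most
$4\kappa_n$, which does not affect~\eqref{eq:goal}. Since $V_n$ is monotone and
$\kappa_n=o(\delta_n)$, the inequality $\pm V(Z_i)>4\delta_n$ implies
$\pm W_i>3\delta_n$. We may therefore assume that the measure
$\nu_n=(n/k)\PP(W_1\in\cdot\,)$ satisfies
\begin{equation}\label{eq:exact}
 \nu_n((x,\infty))=\bar\nu(x)=1-x+\frac{1+g}2x^2+O(|x|^3),
 \qquad|x|\le3\delta_n.
\end{equation}
In particular, $\nu_n$ has density $1+O(|x|)$ on this interval. By
Lemma~\ref{lem:known}, $\int w_+^2\,\nu_n(\mathrm dw)=O(1)$. The functions
$v_n(\cdot,\theta)$ are uniformly bounded and uniformly Lipschitz. Writing the
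integrals in terms of $Z_1$ and using dominated convergence, we thus get
\begin{equation}\label{eq:weak}
 \sup_\theta\Big|\int_0^\infty v_n(w,\theta)\,(\nu_n-\nu)(\mathrm dw)\Big|\to0.
\end{equation}

\emph{Step 2: expectations.} For $\ell=0,1,2$, with the convention
$u_+^0=\ind\{u>0\}$, put
\[
 P_\ell(x)=\frac1k\sum_{i=1}^n(W_i-x)_+^\ell,\qquad
 \tilde P_\ell(x,\theta)
 =\frac1k\sum_{i=1}^n\big(W_i+z_ne_n(W_i,\xi_i,\theta)-x\big)_+^\ell.
\]
Fix $K>0$. In this step and the next, all estimates are uniform in $\theta$ and
in $|x|\le K\varepsilon_n$. We abbreviate $z=z_n$, $e(w)=e_n(w,\xi,\theta)$,
$\dot e=\dot e_n(\xi,\theta)$, and
$\mathcal C_n(\theta)=(c_0,c_1,c_2)$. Note that $|\dot e|\le H$.

The map $w\mapsto w+ze(w)$ has difference quotients in
$[1-\delta_n,1+\delta_n]$. Let $y_x$ be the point that it sends to $x$. Then
$|y_x|\le2\delta_n$ and $y_x-y_0=x(1+O(\delta_n))$. By independence
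and~\eqref{eq:exact},
\[
 \E\tilde P_0(x,\theta)=\E\bar\nu(y_x)=\E\bar\nu(y_0)-x+o(\varepsilon_n).
\]
From $y_0=-ze(y_0)$ we get $|y_0|\le zH$ and $|y_0+ze(0)|\le z^2H^2$. The third
inequality in~\ref{A3} then gives
\[
 y_0=-ze(0)+z^2e(0)\dot e+O(z^3H^3),\qquad y_0^2=z^2e(0)^2+O(z^3H^3).
\]
Inserting this into~\eqref{eq:exact} and using~\eqref{eq:trunc}, we obtain
\begin{equation}\label{eq:mean0}
 \E\tilde P_0(x,\theta)=1-x+z^2c_0+o(\varepsilon_n).
\end{equation}

For $\ell=1,2$, let $\chi(w,u)=(w+u)_+-w_+-u\ind\{w>0\}$. This function is
$1$-Lipschitz in $u$. It satisfies $0\le\chi(w,u)\le|u|\ind\{|w|\le|u|\}$ and
$\int\chi(w,u)\,\mathrm dw=u^2/2$. On the set $|w|\le zH$, we have
$|ze(w)-ze(0)|\le z^2H^2$, and $\nu_n$ has density $1+O(zH)$. Therefore
\[
 \int\chi(w,ze(w))\,\nu_n(\mathrm dw)=\tfrac12z^2e(0)^2+O(z^3H^3).
\]
We also have
\[
 \big|(w+u)_+^2-w_+^2-2uw_+-u^2\ind\{w>0\}\big|=\chi(w,u)^2,
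\]
and $\int\chi(w,ze(w))^2\,\nu_n(\mathrm dw)=O(z^3H^3)$. The terms that are
linear in $u=ze(w)$ contribute at most
$2z\int_0^\infty(1+w)|\E e(w)|\,\nu_n(\mathrm dw)=o(z^2)$ to the expectations.
Together with~\eqref{eq:trunc} and~\eqref{eq:weak}, this yields
\begin{equation}\label{eq:mean12}
 \E\big[\tilde P_\ell(0,\theta)-P_\ell(0)\big]=z^2c_\ell+o(z^2),
 \qquad\ell=1,2.
\end{equation}

\emph{Step 3: fluctuations.} We apply Lemma~\ref{lem:max} with
$\zeta_i=(W_i,\xi_i)$. The functions $\ind\{w+ze(w)>x\}-\ind\{w>0\}$ have the
envelope $\ind\{|w|\le Kt_n+zH\}$. By~\eqref{eq:exact}, its squared norm is at
most $Ct_n$. Take an $\epsilon^2$-net of $\Theta_n$ and a grid of mesh
$\epsilon^2t_n$ in $[-Kt_n,Kt_n]$. Let $\theta'$ and $x'$ be the points closest
to $\theta$ and $x$. Then $\ind\{w+ze(w)>x\}$ lies between the two functions
\[
 \ind\big\{w+ze_n(w,\xi,\theta')>x'\pm\epsilon^2(t_n+zH)\big\}.
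\]
Given $\xi$, these differ on an interval of length at most
$4\epsilon^2(t_n+zH)$ that is contained in $[-3\delta_n,3\delta_n]$. Thus
Lemma~\ref{lem:max} applies with $\sigma^2=Ct_n$ and
$N_\epsilon\le C\epsilon^{-2}N_n(\epsilon^2)$.

For $\ell=1,2$, consider the functions $(w+ze(w))_+^\ell-w_+^\ell$. The function
$2zH(1+w_+)\ind\{w>-\delta_n\}$ is both an envelope and a Lipschitz constant
with respect to $\theta$. Its squared norm is at most $Cz^2\le Ct_n$. So the
lemma applies with $\sigma^2=Ct_n$ and $N_\epsilon=N_n(\epsilon^2)$.

In all three cases, the expected supremum is at most
$C(1+\mathcal E_n)\sqrt{t_n/k}$, which is $o(k^{-1/2})$ by~\ref{A4}. Since the
bounds are uniform, we may substitute $\theta=\hat\theta_n$, and we drop this
argument from the notation. By~\eqref{eq:mean0} and~\eqref{eq:mean12},
\begin{align}
 \tilde P_0(x)&=P_0(0)-x+z^2c_0+\op(\varepsilon_n)
 \quad\text{uniformly in }|x|\le K\varepsilon_n,\label{eq:P0}\\
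 \tilde P_\ell(0)&=P_\ell(0)+z^2c_\ell+\op(\varepsilon_n),
 \qquad\ell=1,2.\label{eq:P12}
\end{align}
The case $e_n=0$ gives $P_0(x)=P_0(0)-x+\op(\varepsilon_n)$ in the same range.

\emph{Step 4: the random threshold.} Write $\tilde m=m(\tilde{\bm W})$ and
$m=m(\bm W)$. The variable $kP_0(0)$ is binomial with mean $k$, so
$P_0(0)-1=\Op(k^{-1/2})$. Also, $\tilde m_0\le x$ if and only if
$\tilde P_0(x)\le1$. As $K$ is arbitrary, \eqref{eq:P0} implies
\[
 \tilde m_0=P_0(0)-1+z^2c_0+\op(\varepsilon_n),\qquad
 m_0=P_0(0)-1+\op(\varepsilon_n).
\]
Both are $\Op(\varepsilon_n)$, and their difference is the first coordinate
of~\eqref{eq:goal}. For $\ell=1,2$,
\[
 \tilde m_\ell=\tilde P_\ell(\tilde m_0)
 =\tilde P_\ell(0)-\ell\int_0^{\tilde m_0}\tilde P_{\ell-1}(x)\,\mathrm dx,
\]
and the same identity holds without tildes. Uniformly in
$|x|\le K\varepsilon_n$, both $P_0(x)$ and $\tilde P_0(x)$ are $1+\op(1)$.
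By~\eqref{eq:P12}, both $P_1(x)$ and $\tilde P_1(x)$ are then
$m_1+\op(1)=(1-g)^{-1}+\op(1)$. Hence
\[
 \tilde m_1-m_1=z^2(c_1-c_0)+\op(\varepsilon_n),\qquad
 \tilde m_2-m_2=z^2\Big(c_2-\frac{2c_0}{1-g}\Big)+\op(\varepsilon_n).
\]
This proves~\eqref{eq:goal}.

\medskip
\emph{Part (iii).} Let $\varphi_u=\int_1^{d_n}s^{u-1}\,\mathrm ds$. Its
derivative with respect to $u$ is $q_u(d_n)$. For some $u_n$ between
$\hat\gamma_M(\bm Y)$ and $\hat\gamma_M(\hat{\bm Y})$, we therefore have
\[
 \frac{\hat x_p(\hat{\bm Y})-\hat x_p(\bm Y)}{a(n/k)}
 =\frac{\hat\sigma_M(\hat{\bm Y})}{a(n/k)}\,q_{u_n}(d_n)\Delta_1
 +\varphi_{\hat\gamma_M(\bm Y)}\Delta_2+\Delta_3.
\]
By Lemma~\ref{lem:known} and $\Delta\pto0$, we have $u_n\pto\gamma$ and
$\hat\sigma_M(\hat{\bm Y})/a(n/k)\pto1$. The ratios
$q_{u_n}(d_n)/q_\gamma(d_n)$ and $\varphi_{\hat\gamma_M(\bm Y)}/\varphi_\gamma$
also tend to one in probability. For $\gamma<0$, this follows from dominated
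convergence. For $\gamma\ge0$, their logarithms are bounded in absolute value by
$(|\hat\gamma_M(\bm Y)-\gamma|+|\Delta_1|)\ln d_n$. Finally, $d_n\to\infty$
gives $\varphi_\gamma/q_\gamma(d_n)\to-g$ and $1/q_\gamma(d_n)\to g^2$. This
proves~\eqref{eq:quant}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
Apply Theorem~\ref{thm:main}(ii) with $e_n=\xi$, $H=1+|\xi|$, a one-point set
$\Theta_n$, and $\hat{\bm Y}=\tilde{\bm Y}$. Then $v_n=1$ and
$\mathcal C_n=((1+g)/2,1/2,1)$. Direct substitution gives
$J(\mathcal C_n)=\beta_\gamma$ and $(1,-g,g^2)\cdot\beta_\gamma=2g^2(1-g)$. The
first coordinate of $\beta_\gamma$ is nonzero if $\gamma<0$, and the third is
nonzero if $\gamma\ge0$. If $\sqrt kz_n^2$ is bounded away from zero along a
subsequence, then $\Delta/z_n^2\pto\beta_\gamma$ along it, and the error is not
negligible. The converse is immediate from the expansion.
\end{proof}

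\section{Proofs of Section \ref{sec:ell}}

By an affine change of coordinates, we assume $\mu=0$ and $\Sigma=I$. Thus
$X_i=R_iS_i$, and $W_i$ and $Z_i$ are now defined from $R_i$. We parametrize
$(\mu',\Sigma')\in\R^d\times\mathcal S$ by
\[
 \tau=(B,c),\qquad B=-\tfrac12\ln\Sigma',\qquad c=e^B\mu'/U(n/k).
\]
Here $B$ ranges over the symmetric matrices with trace zero, and we put
$|\tau|^2=\tr B^2+\|c\|^2$. For $u\ge0$ and a unit vector $s$, let
\[
 \psi(\tau,u,s)=\ln\|e^Bs-uc\|,\qquad
 \lambda_\tau(u,s)=s^\intercal Bs-u\,c^\intercal s.
\]
Then
\begin{equation}\label{eq:psi}
 \ln\|X_i-\mu'\|_{\Sigma'}=\ln R_i+\psi(\tau,e^{-\alpha_nW_i},S_i).
\end{equation}

\begin{lemma}\label{lem:psi}
There is $\epsilon_0>0$ such that the following hold uniformly in
$|\tau|\le\epsilon_0$, $0\le u\le2e^{\gamma_+}$, and $\|s\|=1$. Each partial
derivative of $\psi$ with respect to $(\tau,u)$ is bounded, and
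$\psi(\tau,u,s)=\lambda_\tau(u,s)+O(|\tau|^2)$. Moreover,
$\E\lambda_\tau(u,S)=0$,
\[
 \E\lambda_\tau(u,S)^2=\frac{2\tr B^2}{d(d+2)}+\frac{u^2\|c\|^2}d,
 \qquad\text{and}\qquad 0\le\E\psi(\tau,u,S)\le C|\tau|^2.
\]
\end{lemma}

\begin{proof}
For small $\epsilon_0$, the norm $\|e^Bs-uc\|$ is close to one, so $\psi$ is
smooth. Taylor expansion in $(B,uc)$ gives
\[
 \psi=\lambda_\tau+s^\intercal B^2s-u\,c^\intercal Bs+\tfrac12u^2\|c\|^2
 -\lambda_\tau^2+O(|(B,uc)|^3).
\]
Odd moments of $S$ vanish, and $\E SS^\intercal=I/d$. Since $\tr B=0$, we also
have $\E(S^\intercal BS)^2=2\tr B^2/(d(d+2))$. This gives the two moments of
$\lambda_\tau$, and
\[
 \E\psi(\tau,u,S)=\frac{\tr B^2}{d+2}+\frac{d-2}{2d}u^2\|c\|^2+O(|(B,uc)|^3).
\]
The upper bound follows, and so does the lower bound if $d\ge3$. If $d=2$,
identify $\R^2$ with $\mathbb C$ and write $e^Bs=a_1s+a_2\bar s$, where
$|a_1|^2-|a_2|^2=\det e^B=1$. On the unit circle,
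$\psi=\ln|a_1s^2-ucs+a_2|$. Jensen's formula then gives
$\E\psi\ge\ln|a_1|\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
Note that $h_n=\alpha_nz_n\to0$. Let $\hat\tau=(\hat B,\hat c)$ correspond to
$(\hat\mu,\hat\Sigma)$. Then
\begin{equation}\label{eq:tauhat}
 \hat B=-\tfrac12(\hat\Sigma-I)+\Op(h_n^2),\qquad
 \hat c=\hat\mu/U(n/k)+\Op(h_n^2).
\end{equation}
So $\hat\theta_n=\hat\tau/h_n$ is tight. Outside an event of arbitrarily small
probability, it lies in a fixed ball $\Theta$, and we may assume that it always
does. Then~\ref{A4} holds. Take $\xi_i=S_i$ and
\[
 e_n^*(w,s,\theta)=h_n^{-1}\psi\big(h_n\theta,e^{-\alpha_n\max\{w,-1\}},s\big),
 \qquad e_n=e_n^*-\E e_n^*(w,S,\theta).
\]
Since $\psi$ vanishes at $\tau=0$, Lemma~\ref{lem:psi} shows that $\psi$ and its
first two derivatives in $u$ are $O(|\tau|)$. It follows that $e_n$
satisfies~\ref{A3} with a constant $H$, that $\dot e_n=O(\alpha_n)$, and that
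$\E e_n^*=O(h_n)$.

Define $\tilde{\bm W}$ by~\eqref{eq:model}. If $W_i\ge-1$, then~\eqref{eq:psi}
gives $|\hat W_i-\tilde W_i|\le Cz_nh_n$. If $W_i<-1$, then
$\hat R_i/U(n/k)\le e^{-\alpha_n}+Ch_n$, so $\hat W_i$ and $\tilde W_i$ are both
at most $-1+Cz_n$. As $\bm W_{n-k,n}\pto0$, with probability tending to one the
latter observations are not among the $k+1$ largest in either sample.
Therefore~\eqref{eq:b} holds with $b_n=z_nh_n=\alpha_nz_n^2$, and
Theorem~\ref{thm:main}(ii) gives the first claim.

If $\gamma\le0$, then $\alpha_n\to0$. Thus $b_n=o(z_n^2)$ and
$v_n'(0,\theta)\to0$. Moreover, the bounded functions $v_n(w,\theta)$ converge
to $\E\lambda_\theta(1,S)^2$ for each $w$. These limits are uniform in $\theta$.
Hence
\[
 z_n^2J\big(\mathcal C_n(\hat\theta_n)\big)
 =\frac1{\alpha_n^2}\Big(\frac{2\tr\hat B^2}{d(d+2)}
 +\frac{\|\hat c\|^2}d\Big)\beta_\gamma+\op(z_n^2),
\]
and the second claim follows from~\eqref{eq:main} and~\eqref{eq:tauhat}.
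\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $x_i=X_i/U(n/k)$. The tail estimator minimizes $L_n(\tau)$, the average of
the $k$ largest among the numbers $\ln\|e^Bx_i-c\|$. Let
$\mathcal T_n=\{\tau:L_n(\tau)\le L_n(0)\}$. We show that
\begin{equation}\label{eq:sublevel}
 \sup_{\tau\in\mathcal T_n}|\tau|=\Op(\alpha_n/\sqrt k).
\end{equation}
As $\exp L_n$ is continuous, this gives both the existence and the rate. The
last claim of the theorem then follows from Theorem~\ref{thm:plug}.

\emph{Step 1: the supremum in~\eqref{eq:sublevel} is $\op(1)$.} Let $\pi$ be the
product of the measure $t^{-2}\,\mathrm dt$ on $(0,\infty)$ and the law of $S$.
By Chebyshev's inequality, $k^{-1}\sum_i\delta_{(Z_i,S_i)}\to\pi$ vaguely, in
probability. By Lemma~\ref{lem:known}, $L_n(0)=\alpha_n(m_0+m_1)\pto\gamma_+$.
Every subsequence has a further subsequence along which both limits hold almost
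surely. Fix such an outcome. It suffices to show that $\tau_n\to0$ whenever
$\tau_n=(B_n,c_n)\in\mathcal T_n$.

We have $x_i=\exp(\alpha_nV_n(Z_i))S_i$, and
$\exp(\alpha_nV_n(t))\to t^{\gamma_+}$ locally uniformly. Hence, for matrices
and vectors with $(A_n',c_n')\to(A,c)$, the portmanteau theorem gives
\begin{equation}\label{eq:port}
 \liminf\frac1k\#\{i:\|A_n'x_i-c_n'\|>r\}
 \ge\Pi(r):=\pi\{(t,s):\|t^{\gamma_+}As-c\|>r\}.
\end{equation}
Let $A_n=e^{B_n}$. Suppose first that $\ell_n=\|A_n\|+\|c_n\|\to\infty$ along a
subsequence. We may assume $(A_n,c_n)/\ell_n\to(A,c)\ne0$. Then $\Pi(0)=\infty$,
so $\Pi(r)>1$ for some $r>0$. By~\eqref{eq:port}, eventually
$L_n(\tau_n)\ge\ln(r\ell_n)$, which contradicts $\tau_n\in\mathcal T_n$.

Thus $(A_n,c_n)$ is bounded. Suppose that it converges along a subsequence to
$(A,c)\ne(I,0)$. Then $A\in\mathcal S$. For each $r>0$, the ellipsoid
$\{x:\|Ax-c\|\le r\}$ has the same volume as the ball $\{x:\|x\|\le r\}$, but it
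is a different set. If $\gamma>0$, the image of $\pi$ under
$(t,s)\mapsto t^\gamma s$ has a density proportional to $\|x\|^{-d-1/\gamma}$.
It therefore puts strictly more mass outside the ellipsoid than outside the
ball, that is, $\Pi(r)>r^{-1/\gamma}$. If $\gamma\le0$, the ellipsoid with $r=1$
cannot contain the whole unit sphere, and so $\Pi(1)=\infty$.

In both cases, $\Pi(y^{-\gamma_+})>y$ for all $y\in(0,1]$. Since $\Pi$ is
right-continuous, \eqref{eq:port} shows that the $\lceil yk\rceil$th largest of
the numbers $\ln\|A_nx_i-c_n\|$ has a lower limit strictly larger than
$\gamma_+\ln(1/y)$. In particular, the $k$ largest are eventually positive.
Fatou's lemma now yields
$\liminf L_n(\tau_n)>\int_0^1\gamma_+\ln(1/y)\,\mathrm dy=\gamma_+$. This again
contradicts $\tau_n\in\mathcal T_n$, and hence $\tau_n\to0$.

\emph{Step 2: the rate.} Relabel the sample so that $Z_1>\dots>Z_n$. The $S_j$
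remain i.i.d.\ and independent of $\bm Z=(Z_1,\dots,Z_n)$. Write
$u_j=e^{-\alpha_nW_j}$ and $\psi_j(\tau)=\psi(\tau,u_j,S_j)$. Fix $K>0$ and put
$l=\lceil K\sqrt k\rceil$.

The variable $k/(nZ_j)$ is a uniform order statistic, with mean $j/(n+1)$ and
variance at most $j/n^2$. Thus $Z_{k+1-l}$ and $Z_{k+l}$ are $1+\Op(k^{-1/2})$.
By~\ref{A2}, $W_{k+1-l}$ and $W_{k+l}$ are $\Op(k^{-1/2})$. Consequently,
\[
 \eta_n:=\alpha_n(W_{k+1-l}-W_{k+l})=\Op(\alpha_n/\sqrt k),\qquad
 \max_{k-l<j\le k+l}|u_j-1|\pto0.
\]
In particular, we may work on the event that $u_j\le2$ for all $j\le k+l$.

The sum of the $k$ largest numbers is at least the sum of any $k$ of them.
Select the indices $1,\dots,k-l$ and, for each $j\le l$, the one of $k+1-j$ and
$k+j$ that gives the larger number. By~\eqref{eq:psi}, this gives
\begin{equation}\label{eq:swap}
 k\big(L_n(\tau)-L_n(0)\big)\ge\sum_{j=1}^k\psi_j(\tau)
 +\sum_{j=1}^l\big(\psi_{k+j}(\tau)-\psi_{k+1-j}(\tau)\big)_+-l\eta_n.
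\end{equation}

For the first sum, let
$\mathbb G_n(\tau)=k^{-1/2}\sum_{j\le k}(\psi_j(\tau)-\E[\psi_j(\tau)\mid\bm Z])$.
Given $\bm Z$, the terms are independent and centered. By Lemma~\ref{lem:psi},
each partial derivative of $\mathbb G_n$ has a bounded conditional second
moment, uniformly in $|\tau|\le\epsilon_0$. Sobolev's embedding theorem on this
ball gives
$\zeta_n:=\sup_{|\tau|\le\epsilon_0}|\nabla\mathbb G_n(\tau)|=\Op(1)$. Note that
$\zeta_n$ does not depend on $K$. We have $\mathbb G_n(0)=0$, and the
conditional means are nonnegative by Lemma~\ref{lem:psi}. So the first sum
in~\eqref{eq:swap} is at least $-\sqrt k\,\zeta_n|\tau|$.

For the second sum, let $S'$ be an independent copy of $S$. If $\tau\ne0$, then
$\lambda_\tau(1,S)$ has positive variance. By compactness and homogeneity, there
is $\kappa>0$ such that
$\E(\lambda_\tau(1,S)-\lambda_\tau(1,S'))_+\ge4\kappa|\tau|$. By the uniform law
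of large numbers on $\{|\tau|=1\}$, with probability tending to one,
\[
 \frac1l\sum_{j=1}^l
 \big(\lambda_\tau(1,S_{k+j})-\lambda_\tau(1,S_{k+1-j})\big)_+\ge3\kappa|\tau|
 \quad\text{for all }\tau.
\]
Moreover, $|\psi_j(\tau)-\lambda_\tau(1,S_j)|\le(C|\tau|+|u_j-1|)|\tau|$. Hence
there is $\epsilon_1\in(0,\epsilon_0]$ such that, with probability tending to
one, the second sum in~\eqref{eq:swap} is at least $2\kappa l|\tau|$ for all
$|\tau|\le\epsilon_1$.

If in addition $\zeta_n\le\kappa K$, we conclude that
\[
 k\big(L_n(\tau)-L_n(0)\big)\ge l(\kappa|\tau|-\eta_n),
 \qquad|\tau|\le\epsilon_1.
\]
Together with Step~1, this gives
$\sup_{\tau\in\mathcal T_n}|\tau|\le\eta_n/\kappa$ outside an event of
probability $\PP(\zeta_n>\kappa K)+o(1)$. As $K$ is arbitrary,
\eqref{eq:sublevel} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Let $s_n=a(n/k)q_\gamma(d_n)/\sqrt k$. For large $t$, we have
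$\ln t\le Cq_\gamma(t)/t^\gamma$. The assumptions on $p$ therefore imply
$\ln d_n=o(\sqrt k)$. By Theorem~\ref{thm:plug}, \eqref{eq:clt}, and
Theorem~\ref{thm:main}(iii),
$\hat x_p(\hat{\bm R})-\hat x_p(\bm R)=\op(s_n)$. This proves the first claim
and shows that $\hat x_p(\hat{\bm R})-x_p=\Op(s_n)$.

Since $U(n/k)\le x_p$, condition~\eqref{eq:rate} provides
$\omega_n=\Op(\alpha_n/\sqrt k)$ such that
\[
 \big|\|x-\hat\mu\|_{\hat\Sigma}-\|x\|\big|\le\omega_n(\|x\|+x_p)
 \quad\text{for all }x.
\]
On the event $\omega_n\le1/2$, every $x\in\hat Q_p\triangle Q_p$ thus satisfies
\begin{equation}\label{eq:shell}
 \big|\|x\|-x_p\big|\le2|\hat x_p(\hat{\bm R})-x_p|+4\omega_nx_p.
\end{equation}
Recall that $a(t)\sim a_0t^\gamma$ for some $a_0>0$. It follows that $U(t)$ is
asymptotically proportional to $t^\gamma$, $\ln t$, or $1$, according as
$\gamma>0$, $\gamma=0$, or $\gamma<0$. In each case,
$x_p/U(n/k)=O(q_\gamma(d_n))$, and so $\omega_nx_p=\Op(s_n)$. Furthermore,
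\[
 \frac{s_n}{a(1/p)}\sim\frac{q_\gamma(d_n)}{d_n^\gamma\sqrt k}\to0.
\]
The right-hand side of~\eqref{eq:shell} is therefore $\op(a(1/p))$. For each
small $\epsilon>0$, with probability tending to one,
\[
 \frac{\PP(X\in\hat Q_p\triangle Q_p\mid\bm X)}p
 \le\frac{\PP\big(|R-U(1/p)|\le\epsilon a(1/p)\big)}p.
\]
By~\eqref{eq:erv} and \cite[Theorem 1.1.6]{dehaan}, the right-hand side
converges to $(1-\gamma\epsilon)^{-1/\gamma}-(1+\gamma\epsilon)^{-1/\gamma}$.
Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\end{appendices}
\end{document}
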